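\documentclass[pra,notitlepage]{revtex4}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\def\rho{\varrho}
\def\hil{\mathcal{H}}
\def\X{\mathcal{X}}
\def\M{\mathcal{M}}
\def\bN{\mathbb{N}}
\def\tn{^{\otimes n}}
\def\Dt{D_{\alpha}^{\mathrm{test}}}
\def\Dbar{\overline{D}_{\alpha}^{\mathrm{test}}}
\def\Dhat{\hat{D}_{\alpha}^{\mathrm{test}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Test-measured R\'enyi divergences without the Hoeffding bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\centerline{\textbf{Abstract}}
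\vspace{.3cm}

The test-measured R\'enyi $\alpha$-divergence of two quantum states is the largest classical R\'enyi $\alpha$-divergence that a two-outcome measurement can extract from them. For non-orthogonal states in finite dimension and $\alpha\in(0,1)$, Mosonyi and Hiai computed its asymptotic value per copy, and showed that this is strictly below the standard R\'enyi $\alpha$-divergence outside an explicit family of pairs. For commuting states with equal supports, they also determined when the supremum of the value per copy is strictly below it. Their proof rests on the quantum Hoeffding bound theorem. We give a short, self-contained proof of these results from H\"older's inequality, the operator monotonicity of fractional powers, and the weak law of large numbers. The main observation is that the standard R\'enyi divergence is the sum of two weighted relative entropies, while a test asymptotically attains at most the larger of the two. This also gives an explicit lower bound on the gap. For commuting states, the supports need not be equal.
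\end{abstract}

\maketitle

\section{Introduction}

R\'enyi divergences describe the trade-off between the two error probabilities in binary state discrimination. It is therefore natural to ask how much of the R\'enyi divergence of two states $\rho$ and $\sigma$ survives a measurement with two outcomes (a test), when the measurement may act on many copies. For $\alpha>1$, tests asymptotically attain the sandwiched R\'enyi $\alpha$-divergence, and so are as good as arbitrary measurements \cite{MO}.

Mosonyi and Hiai \cite{MH} discovered that this fails for $\alpha\in(0,1)$, already for commuting states. They considered two regularizations of the test-measured R\'enyi $\alpha$-divergence: the limit superior $\Dbar$ and the supremum $\Dhat$ of its value per copy. Their main result has three parts. The first is a formula for $\Dbar$ in terms of the Hoeffding divergences \cite[Theorem III.18]{MH}. The second compares $\Dbar$ with the standard (Petz-type) R\'enyi divergence as $\frac12D_\alpha\le\Dbar\le D_\alpha$, and characterizes the non-orthogonal pairs for which the last inequality is strict \cite[Theorem III.22]{MH}. The third characterizes $\Dhat=D_\alpha$ for unequal commuting states with equal supports \cite[Theorem III.43]{MH}.

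In \cite{MH} each part is derived from the previous one. The formula comes from a subsequence version of the quantum Hoeffding bound theorem \cite{Hayashi,Nagaoka}, whose proof uses the asymptotics of weighted error probabilities from \cite{HMO} and the relations among three Legendre transforms. The strict inequality then requires an analysis of the optimization in the formula. A second formula for $\Dbar$ is obtained in \cite[Appendix A]{MH} from a theorem of Salzmann and Datta \cite{SD}, which is also proved using the Hoeffding bound. We are not aware of any other proof of these results.

Here we prove all three parts directly. To a non-orthogonal pair $\rho,\sigma$ one associates the Nussbaum--Szko\l a distributions $p,q$, and the probability distribution $\mu_\alpha$ proportional to $p^\alpha q^{1-\alpha}$. The gap is then explained by the two relations
\begin{align}
D_\alpha(\rho\|\sigma)&=\frac{\alpha}{1-\alpha}D(\mu_\alpha\|p)+D(\mu_\alpha\|q),\label{intro sum}\\
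\Dbar(\rho\|\sigma)&\le\max\left\{\frac{\alpha}{1-\alpha}D(\mu_\alpha\|p),\,D(\mu_\alpha\|q)\right\},\label{intro max}
\end{align}
where $D$ is the relative entropy. The first is a well-known identity \cite{Shayevitz,vEH}, and we obtain the second from the law of large numbers. Together they show that $\Dbar<D_\alpha$ unless $\mu_\alpha=p$ or $\mu_\alpha=q$, with no need to compute $\Dbar$. The exact value follows from the same estimate, with $\mu_\alpha$ replaced by a suitable $\mu_t$.

The tools are familiar ones. We use the one-shot inequalities of \cite{NSz} and \cite{Aud}, which also underlie the Hoeffding bound, and we include their proofs. The change of measure to $\mu_t$ is standard in classical hypothesis testing; see, e.g., \cite{Blahut}. Our contribution is to apply these tools to the test-measured divergence itself, through the comparison of \eqref{intro sum} and \eqref{intro max}. No theorem on error exponents or large deviations is needed, and neither is Legendre duality.

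The paper is organized as follows. Section \ref{sec:prelim} contains the one-shot inequalities and the properties of $\mu_t$. In Section \ref{sec:def} we define the test-measured divergences and prove two finite-copy lemmas. The results on $\Dbar$ are proved in Section \ref{sec:bar}, and the result on $\Dhat$, for all non-orthogonal commuting pairs, in Section \ref{sec:hat}. In Appendix \ref{sec:vN} we show that, given an inequality of Ogata \cite{Ogata}, the argument also yields the von Neumann algebra extension in \cite[Appendix B]{MH}.

\section{Preliminaries}
\label{sec:prelim}

Except in the appendix, $\rho$ and $\sigma$ are density operators on a finite-dimensional Hilbert space $\hil$. As in \cite{MH}, we assume throughout that they are non-orthogonal, i.e., $\Tr\rho\sigma>0$; for orthogonal states all the divergences of $\rho$ and $\sigma$ considered below are $+\infty$. We write $A^0$ for the support projection of a positive semi-definite operator $A$, and put
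\begin{align*}
\psi(t):=\log\Tr\rho^t\sigma^{1-t},\qquad t\in[0,1].
\end{align*}
The \emph{standard R\'enyi divergences} and the \emph{Hoeffding divergences} are
\begin{align*}
D_t(\rho\|\sigma):=\frac{\psi(t)}{t-1},\quad t\in(0,1),\qquad\qquad
H_r(\rho\|\sigma):=\sup_{t\in(0,1)}\frac{(t-1)r-\psi(t)}{t},\quad r\ge0.
\end{align*}

A \emph{test} on $n$ copies is an operator $T$ on $\hil\tn$ with $0\le T\le I$. Its error probabilities are
\begin{align*}
a(T):=\Tr\rho\tn(I-T),\qquad b(T):=\Tr\sigma\tn T.
\end{align*}

Write $\rho=\sum_i\lambda_i\pr{e_i}$ and $\sigma=\sum_j\eta_j\pr{f_j}$ with orthonormal bases $(e_i)$ and $(f_j)$. The \emph{Nussbaum--Szko\l a distributions} \cite{NSz} are the probability distributions
\begin{align*}
p(i,j):=\lambda_i|\inner{e_i}{f_j}|^2,\qquad q(i,j):=\eta_j|\inner{e_i}{f_j}|^2.
\end{align*}
The set $\X$ on which both are positive is non-empty, and
\begin{align}\label{psi classical}
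e^{\psi(t)}=\sum_{x\in\X}p(x)^tq(x)^{1-t},\qquad t\in[0,1].
\end{align}
Hence $\psi$ is smooth on $[0,1]$, and $\psi\le0$ by H\"older's inequality.

The first inequality in the next lemma is due to Nussbaum and Szko\l a \cite{NSz}, and the second to Audenaert et al.~\cite{Aud}. For the second we follow Ozawa's proof, reported in \cite{JOPS}.

\begin{lemma}\label{lemma:oneshot}
For every $n\in\bN$, $u,v>0$ and $t\in(0,1)$,
\begin{align*}
\frac12\sum_{x\in\X^n}\min\{up\tn(x),vq\tn(x)\}
\le\min_T\{ua(T)+vb(T)\}
\le u^tv^{1-t}e^{n\psi(t)},
\end{align*}
where $T$ runs over the tests on $n$ copies.
\end{lemma}
\begin{proof}
In the product bases, the distributions associated with $\rho\tn,\sigma\tn$ are $p\tn,q\tn$, so we may assume that $n=1$. Since $T\ge T^2$ and $I-T\ge(I-T)^2$,
\begin{align*}
ua(T)+vb(T)\ge\sum_{i,j}\left(u\lambda_i|\inner{e_i}{(I-T)f_j}|^2+v\eta_j|\inner{e_i}{Tf_j}|^2\right)
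\ge\frac12\sum_{i,j}\min\{u\lambda_i,v\eta_j\}|\inner{e_i}{f_j}|^2,
\end{align*}
where we used $|z|^2+|z'|^2\ge|z+z'|^2/2$. This is the first inequality.

For the second, let $A:=u\rho$, $B:=v\sigma$ and $C:=B+(A-B)_+$, so that $A\le C$ and $B\le C$. By the operator monotonicity of the powers $t$ and $1-t$,
\begin{align*}
\Tr A^t(A^{1-t}-B^{1-t})\le\Tr A^t(C^{1-t}-B^{1-t})\le\Tr C^t(C^{1-t}-B^{1-t})\le\Tr C-\Tr B.
\end{align*}
Thus $\Tr A-\Tr(A-B)_+\le\Tr A^tB^{1-t}$. The left-hand side equals $ua(T)+vb(T)$ when $T$ is the support projection of $(A-B)_+$.
\end{proof}

For $t\in[0,1]$, let $\mu_t$ be the probability distribution equal to $e^{-\psi(t)}p^tq^{1-t}$ on $\X$, and to zero elsewhere. By \eqref{psi classical}, $\psi'(t)$ is the expectation of $\log(p/q)$ under $\mu_t$. The relative entropy $D(\mu\|p):=\sum_x\mu(x)\log(\mu(x)/p(x))$ therefore satisfies
\begin{align}\label{tangent}
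D(\mu_t\|p)=(t-1)\psi'(t)-\psi(t),\qquad D(\mu_t\|q)=t\psi'(t)-\psi(t).
\end{align}
For $t\in(0,1)$, these identities give
\begin{align}
D_t(\rho\|\sigma)&=\frac{t}{1-t}D(\mu_t\|p)+D(\mu_t\|q),\label{sum}\\
\frac{d}{dt}D_t(\rho\|\sigma)&=\frac{D(\mu_t\|p)}{(1-t)^2}.\label{derivative}
\end{align}

\begin{lemma}\label{lemma:degenerate}
The following are equivalent:
\begin{enumerate}
\item\label{deg1} $\mu_t=p$ for some (equivalently, every) $t\in(0,1)$.
\item\label{deg2} $\rho=\kappa\rho^0\sigma$ for some $\kappa>0$.
\item\label{deg3} $t\mapsto D_t(\rho\|\sigma)$ is not strictly increasing on $(0,1)$.
\end{enumerate}
The same holds with $(\rho,p)$ and $(\sigma,q)$ interchanged.
\end{lemma}
\begin{proof}
For any fixed $t\in(0,1)$, we have $\mu_t=p$ exactly when there is a $\kappa>0$ such that $p=\kappa q$ on the support of $p$. This says that $(\lambda_i-\kappa\eta_j)\inner{e_i}{f_j}=0$ whenever $\lambda_i>0$, i.e., that $\inner{e_i}{(\rho-\kappa\rho^0\sigma)f_j}=0$ for all $i,j$. Hence both forms of \ref{deg1} are equivalent to \ref{deg2}. The derivative in \eqref{derivative} vanishes identically if \ref{deg1} holds, and is everywhere positive otherwise, which gives the equivalence with \ref{deg3}. Finally, interchanging the states only replaces $\mu_t$ with $\mu_{1-t}$.
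\end{proof}

\section{Test-measured R\'enyi divergences in finite dimension}

\subsection{Definitions}
\label{sec:def}

From now on $\alpha\in(0,1)$ and $c:=(1-\alpha)/\alpha$. A test with error probabilities $a,b$ produces the outcome distributions $(1-a,a)$ and $(b,1-b)$. Their classical R\'enyi $\alpha$-divergence is $\frac{1}{\alpha-1}\log Q(a,b)$, where
\begin{align*}
Q(a,b):=(1-a)^\alpha b^{1-\alpha}+a^\alpha(1-b)^{1-\alpha}.
\end{align*}
The \emph{test-measured R\'enyi $\alpha$-divergence} $\Dt$ is the maximum of this divergence over all tests. We denote its value per copy by
\begin{align*}
d_n:=\frac1n\Dt(\rho\tn\|\sigma\tn)=-\frac{1}{n(1-\alpha)}\log\min_TQ(a(T),b(T)).
\end{align*}
It is finite, because no test distinguishes non-orthogonal states perfectly. The two regularizations introduced in \cite{MH} are
\begin{align*}
\Dbar(\rho\|\sigma):=\limsup_{n\to+\infty}d_n,\qquad\Dhat(\rho\|\sigma):=\sup_{n\in\bN}d_n.
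\end{align*}

The following is a finite-copy form of the comparison with error probabilities in \cite[Appendix A]{MH}.

\begin{lemma}\label{lemma:errors}
Let $n\in\bN$ and $r\in\mathbb{R}$.
\begin{enumerate}
\item\label{err1} If a test on $n$ copies satisfies $a(T)\le e^{-ncr}$ and $b(T)\le e^{-nr}$, then $d_n\ge r-\frac{\log2}{n(1-\alpha)}$.
\item\label{err2} There is a test on $n$ copies with $a(T)\le e^{-ncd_n}$ and $b(T)\le e^{-nd_n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertion follows from $Q(a,b)\le a^\alpha+b^{1-\alpha}$. For the second, take an optimal test, with error probabilities $a,b$. Replacing $T$ with $I-T$ does not change $Q$, so we may assume that $a+b\le1$. Using $(1-a)^\alpha\ge1-a$ and $1-b\ge a$, we get
\begin{align*}
e^{-n(1-\alpha)d_n}=Q(a,b)\ge(1-a)b^{1-\alpha}+a\ge b^{1-\alpha}.
\end{align*}
Symmetrically, $Q(a,b)\ge b+a^\alpha(1-b)\ge a^\alpha$.
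\end{proof}

If the states commute, we write $\rho=\sum_{\omega\in\Omega}\rho(\omega)\pr{\omega}$ and $\sigma=\sum_{\omega\in\Omega}\sigma(\omega)\pr{\omega}$ in a common eigenbasis, omitting the vectors on which both vanish. We denote by $N(\rho,\sigma)$ the number of distinct values of the likelihood ratio $L(\omega):=\rho(\omega)/\sigma(\omega)\in[0,+\infty]$. The next lemma is \cite[Corollary III.38]{MH} in this notation.

\begin{lemma}\label{lemma:Holder}
If $\rho$ and $\sigma$ commute, then $\Dt(\rho\|\sigma)\le D_\alpha(\rho\|\sigma)$, with equality if and only if $N(\rho,\sigma)\le2$.
\end{lemma}
\begin{proof}
For a test $T$, put $\tau_0(\omega):=\langle\omega|T|\omega\rangle$ and $\tau_1:=1-\tau_0$. By H\"older's inequality,
\begin{align*}
\sum_\omega\tau_k(\omega)\rho(\omega)^\alpha\sigma(\omega)^{1-\alpha}
\le\Big(\sum_\omega\tau_k(\omega)\rho(\omega)\Big)^\alpha\Big(\sum_\omega\tau_k(\omega)\sigma(\omega)\Big)^{1-\alpha},\qquad k=0,1.
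\end{align*}
Equality holds exactly when the functions $\tau_k\rho$ and $\tau_k\sigma$ are linearly dependent, i.e., when $L$ is constant on $\{\tau_k>0\}$. Summing over $k$ gives $e^{\psi(\alpha)}\le Q(a(T),b(T))$. The two sets $\{\tau_k>0\}$ cover $\Omega$, so equality forces $N(\rho,\sigma)\le2$. Conversely, if $N(\rho,\sigma)\le2$, then the projection onto a level set of $L$ gives equality.
\end{proof}

\subsection{Analysis of $\Dbar$}
\label{sec:bar}

For $t\in[0,1]$, let
\begin{align*}
w(t):=1-t+ct,\qquad R(t):=\frac{-\psi(t)}{w(t)},\qquad
U(t):=\max\left\{\frac1cD(\mu_t\|p),\,D(\mu_t\|q)\right\}.
\end{align*}
Both theorems of this section follow from one pair of bounds.

\begin{prop}\label{prop:key}
For every $t\in[0,1]$,
\begin{align*}
R(t)\le\liminf_{n\to+\infty}d_n\le\limsup_{n\to+\infty}d_n\le U(t).
\end{align*}
\end{prop}
\begin{proof}
For both bounds we apply Lemma \ref{lemma:oneshot} with $u=e^{ncr}$ and $v=e^{nr}$.

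For the lower bound we may assume, by continuity, that $t\in(0,1)$. Take $r:=R(t)$. Then $u^tv^{1-t}e^{n\psi(t)}=1$, so some test has $ua(T)+vb(T)\le1$. Lemma \ref{lemma:errors}\,\ref{err1} gives $\liminf_nd_n\ge r$.

For the upper bound, take any $r>U(t)$, and let
\begin{align*}
G_n:=\left\{x\in\X^n:\ \mu_t\tn(x)\le\min\{up\tn(x),vq\tn(x)\}\right\}.
\end{align*}
Under $\mu_t\tn$, the functions $\frac1n\log(\mu_t\tn/p\tn)$ and $\frac1n\log(\mu_t\tn/q\tn)$ are averages of i.i.d.~random variables with means $D(\mu_t\|p)<cr$ and $D(\mu_t\|q)<r$, respectively. Hence $\mu_t\tn(G_n)\to1$ by the weak law of large numbers. For the test in Lemma \ref{lemma:errors}\,\ref{err2}, Lemma \ref{lemma:oneshot} yields
\begin{align*}
\frac12\mu_t\tn(G_n)\le ua(T)+vb(T)\le e^{nc(r-d_n)}+e^{n(r-d_n)}.
\end{align*}
The left-hand side tends to $1/2$, and therefore $\limsup_nd_n\le r$.
\end{proof}

Optimizing over $t$ gives \cite[Theorem III.18]{MH}, along with two further expressions for the limit.

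\begin{thm}\label{thm:formula}
For any non-orthogonal states $\rho,\sigma$ and any $\alpha\in(0,1)$,
\begin{align}
\Dbar(\rho\|\sigma)&=\lim_{n\to+\infty}\frac1n\Dt(\rho\tn\|\sigma\tn)=\max_{t\in[0,1]}R(t)=\min_{t\in[0,1]}U(t)\label{formula1}\\
&=\sup_{r>0}\min\left\{r,\frac{\alpha}{1-\alpha}H_r(\rho\|\sigma)\right\}
=\sup\left\{r\ge0:\ H_r(\rho\|\sigma)\ge\frac{1-\alpha}{\alpha}r\right\}.\label{formula2}
\end{align}
\end{thm}
\begin{proof}
Let $R$ attain its maximum $R_*\ge0$ at $t\in[0,1]$. The function $g:=\psi+R_*w=(R_*-R)w$ is non-negative on $[0,1]$ and vanishes at $t$. Hence $(s-t)g'(t)\ge0$ for every $s\in[0,1]$, also when $t$ is an endpoint. As $w$ is affine, this means that
\begin{align}\label{first order}
0\le g(t)+(s-t)g'(t)=\psi(t)+(s-t)\psi'(t)+R_*w(s).
\end{align}
By \eqref{tangent}, the cases $s=1$ and $s=0$ read $D(\mu_t\|p)\le cR_*$ and $D(\mu_t\|q)\le R_*$. Thus $U(t)\le R(t)$, and \eqref{formula1} follows from Proposition \ref{prop:key}.

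It remains to rewrite $R_*$. By definition, $H_r:=H_r(\rho\|\sigma)$ satisfies $H_r\ge-\psi(1)\ge0$ and
\begin{align}\label{Hr}
H_r-cr=\sup_{s\in(0,1)}\frac{w(s)}{s}\,(R(s)-r).
\end{align}
If $r<R_*$, this gives $H_r>cr$. If $r\ge R_*$, then $R(s)-r\le R_*-r\le0$ and $w(s)/s\ge c$, so it gives $H_r\le cR_*$. Hence both suprema in \eqref{formula2} equal $R_*$.
\end{proof}

\begin{rem}
The quantity $\max_tR(t)$ is the divergence $\xi_c(\rho\|\sigma)$ of Salzmann and Datta \cite{SD}, and the rearrangement \eqref{Hr} is essentially the one in \cite[Lemma 4]{SD}. For $\alpha=1/2$, the identity $\max_tR(t)=\min_tU(t)$ is the known description of the Chernoff information as a relative entropy radius; see, e.g., \cite{vEH,Nielsen}.
\end{rem}

Taking $t=\alpha$ instead gives \cite[Theorem III.22]{MH}, with an explicit bound on the gap. The proof does not use Theorem \ref{thm:formula}.

\begin{thm}\label{thm:gap}
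For any non-orthogonal states $\rho,\sigma$ and any $\alpha\in(0,1)$,
\begin{align}\label{bounds}
\frac12D_\alpha(\rho\|\sigma)\le\Dbar(\rho\|\sigma)
\le D_\alpha(\rho\|\sigma)-\min\left\{\frac{\alpha}{1-\alpha}D(\mu_\alpha\|p),\,D(\mu_\alpha\|q)\right\}
\le D_\alpha(\rho\|\sigma).
\end{align}
Moreover, the following are equivalent:
\begin{enumerate}
\item\label{gap1} $\Dbar(\rho\|\sigma)<D_\alpha(\rho\|\sigma)$ for every $\alpha\in(0,1)$.
\item\label{gap2} $\Dbar(\rho\|\sigma)<D_\alpha(\rho\|\sigma)$ for some $\alpha\in(0,1)$.
\item\label{gap3} $\frac1n\Dt(\rho\tn\|\sigma\tn)<D_\alpha(\rho\|\sigma)$ for some pair $(\alpha,n)\in(0,1)\times\bN$.
\item\label{gap4} Both $D_t(\rho\|\sigma)$ and $D_t(\sigma\|\rho)$ are strictly increasing functions of $t\in(0,1)$.
\item\label{gap5} There is no $\kappa>0$ such that $\rho=\kappa\rho^0\sigma$ or $\sigma=\kappa\sigma^0\rho$.
\end{enumerate}
If these conditions fail, then $\frac1n\Dt(\rho\tn\|\sigma\tn)=D_\alpha(\rho\|\sigma)$ for all $\alpha\in(0,1)$ and $n\in\bN$.
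\end{thm}
\begin{proof}
Since $w(\alpha)=2(1-\alpha)$, we have $R(\alpha)=\frac12D_\alpha(\rho\|\sigma)$. By \eqref{sum}, $U(\alpha)$ is the larger of two non-negative numbers whose sum is $D_\alpha(\rho\|\sigma)$. Thus \eqref{bounds} is Proposition \ref{prop:key} at $t=\alpha$.

By Lemma \ref{lemma:degenerate}, \ref{gap4} and \ref{gap5} are equivalent, and they imply that $\mu_\alpha\ne p$ and $\mu_\alpha\ne q$ for every $\alpha$. The minimum in \eqref{bounds} is then positive, which gives \ref{gap1}. Clearly, \ref{gap1} implies \ref{gap2}, and \ref{gap2} implies \ref{gap3}.

Suppose finally that \ref{gap5} fails. If $\rho=\kappa\rho^0\sigma$, then taking adjoints shows that $\sigma$ commutes with $\rho^0$, and hence with $\rho$. The likelihood ratio of $\rho\tn$ and $\sigma\tn$ then takes values in $\{0,\kappa^n\}$. If $\sigma=\kappa\sigma^0\rho$, then the states commute likewise, and the ratio takes values in $\{\kappa^{-n},+\infty\}$. In either case, Lemma \ref{lemma:Holder} gives $nd_n=D_\alpha(\rho\tn\|\sigma\tn)=nD_\alpha(\rho\|\sigma)$ for all $\alpha$ and $n$. This proves the last assertion, and shows that \ref{gap3} implies \ref{gap5}.
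\end{proof}

\begin{rem}
The identity $\rho=\kappa\rho^0\sigma$ holds exactly when $\rho=\kappa P\sigma$ for a projection $P$ commuting with $\sigma$. Splitting $P$ along the eigenspaces of $\sigma$ gives the description of the exceptional pairs in \cite[Corollary III.23]{MH}.
\end{rem}

\subsection{Analysis of $\Dhat$}
\label{sec:hat}

For unequal states with $\rho^0=\sigma^0$, the following is \cite[Theorem III.43]{MH}. In place of the analysis of types used there, we only look at constant sequences.

\begin{thm}\label{thm:hat}
Let $\rho,\sigma$ be non-orthogonal commuting states, and let $\alpha\in(0,1)$. Then $\Dhat(\rho\|\sigma)\le D_\alpha(\rho\|\sigma)$, and the following are equivalent:
\begin{enumerate}
\item\label{hat1} $\Dhat(\rho\|\sigma)=D_\alpha(\rho\|\sigma)$.
\item\label{hat2} $\Dt(\rho\|\sigma)=D_\alpha(\rho\|\sigma)$.
\item\label{hat3} The likelihood ratio $\rho(\omega)/\sigma(\omega)$ takes at most two values.
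\end{enumerate}
In particular, \ref{hat1} and \ref{hat2} hold either for every $\alpha\in(0,1)$ or for none.
\end{thm}
\begin{proof}
By Lemma \ref{lemma:Holder}, $d_n\le D_\alpha(\rho\|\sigma)$ for every $n$, and \ref{hat2} is equivalent to \ref{hat3}. This gives the stated inequality, and shows that \ref{hat2} implies \ref{hat1}.

Suppose that \ref{hat3} fails. The likelihood ratio of $\rho\tn$ and $\sigma\tn$ at $(\omega,\ldots,\omega)$ is $L(\omega)^n$, so $N(\rho\tn,\sigma\tn)\ge N(\rho,\sigma)\ge3$. Hence $d_n<D_\alpha(\rho\|\sigma)$ for every $n$, by Lemma \ref{lemma:Holder}. Theorem \ref{thm:gap} then gives $\limsup_nd_n<D_\alpha(\rho\|\sigma)$. If every term of a sequence and its limit superior are strictly below a number, then so is its supremum. Thus \ref{hat1} fails.
\end{proof}

\begin{rem}
Almost every pair of probability distributions on a finite set with at least three points has $N(\rho,\sigma)\ge3$. For such pairs, $\Dbar(\rho\|\sigma)\le\Dhat(\rho\|\sigma)<D_\alpha(\rho\|\sigma)$ for every $\alpha\in(0,1)$, so neither regularization extends the classical R\'enyi $\alpha$-divergence. If instead $\rho,\sigma$ commute, $\rho^0=\sigma^0$ and $N(\rho,\sigma)=2$, then \ref{gap5} of Theorem \ref{thm:gap} holds, and we recover $\Dbar(\rho\|\sigma)<\Dhat(\rho\|\sigma)=D_\alpha(\rho\|\sigma)$, as in \cite[Theorem III.39]{MH}.
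\end{rem}

\section{Conclusion}

We have derived the main results of \cite{MH} from the two bounds in Proposition \ref{prop:key} and the equality case of H\"older's inequality. The choice $t=\alpha$ gives the factor $1/2$ and the strict inequality, while a maximizer of $R$ gives the exact value of $\Dbar$. The law of large numbers is the only asymptotic ingredient.

The argument does not determine the value of $\Dhat$ when it is below $D_\alpha$. This supremum may be attained at a finite number of copies, and so a formula for it would have to take finite-copy effects into account.

\appendix

\section{The von Neumann algebra case}
\label{sec:vN}

Let $\rho,\sigma$ be normal states on a von Neumann algebra $\M$ in standard form, with non-orthogonal support projections $s(\rho),s(\sigma)$ and vector representatives $\xi_\rho,\xi_\sigma$. Let $\nu$ be the spectral measure of the relative modular operator $\Delta:=\Delta_{\rho,\sigma}$ in the vector $\xi_\sigma$, restricted to $\X:=(0,+\infty)$. Put $\psi(t):=\log\int x^t\,d\nu(x)$ for $t\in[0,1]$. Tests on $n$ copies are elements $0\le T\le1$ of the $n$-th tensor power of $\M$, with $a(T):=\rho\tn(1-T)$ and $b(T):=\sigma\tn(T)$. All divergences are defined from $\psi$, $a$ and $b$ as before.

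We use the following standard facts; see \cite{Hiai} and \cite[Appendix]{Ogata}. For $y\in\M$,
\begin{align*}
\|\Delta^{1/2}y\xi_\sigma\|=\|s(\sigma)y^*\xi_\rho\|,\qquad
\nu(\X)=\sigma(s(\rho)),\qquad\int x\,d\nu(x)=\rho(s(\sigma)).
\end{align*}
Moreover, $\Delta_{\rho\tn,\sigma\tn}=\Delta\tn$ and $\Delta_{u\rho,v\sigma}=(u/v)\Delta$, and interchanging the states replaces $\psi(t)$ with $\psi(1-t)$. We also use Ogata's inequality \cite[Proposition 1.1]{Ogata}: for any positive normal functionals $\varphi,\chi$ on a von Neumann algebra,
\begin{align}\label{Ogata}
\varphi(1)-(\varphi-\chi)_+(1)\le\|\Delta_{\varphi,\chi}^{t/2}\xi_\chi\|^2,\qquad t\in(0,1).
\end{align}

The roles of $p$ and $q$ are now played by the sub-probability densities $p(x):=x$ and $q(x):=1$ with respect to $\nu$. Sums over $\X^n$ become integrals with respect to $\nu\tn$, and $\mu_t(x):=e^{-\psi(t)}x^t$.

\begin{thm}
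For normal states with non-orthogonal supports and $\alpha\in(0,1)$, the identities \eqref{formula1}--\eqref{formula2} and the inequalities \eqref{bounds} hold. Conditions \ref{gap1}--\ref{gap4} of Theorem \ref{thm:gap} remain equivalent.
\end{thm}
\begin{proof}
We first check Lemma \ref{lemma:oneshot}, where again it suffices to take $n=1$. Its second inequality is \eqref{Ogata} for $u\rho$ and $v\sigma$. For the first, let $F:=\min\{u\Delta,v\}$. Splitting $\xi_\sigma=(1-T)\xi_\sigma+T\xi_\sigma$, we get
\begin{align*}
\frac12\int\min\{ux,v\}\,d\nu(x)=\frac12\|F^{1/2}\xi_\sigma\|^2
\le u\|\Delta^{1/2}(1-T)\xi_\sigma\|^2+v\|T\xi_\sigma\|^2\le ua(T)+vb(T).
\end{align*}
Lemma \ref{lemma:errors} is unchanged; an optimal test exists by weak$^*$ compactness.

Since $1+x$ is $\nu$-integrable, $\psi$ is continuous on $[0,1]$ and smooth on $(0,1)$, with $\psi'(t)=\int\mu_t(x)\log x\,d\nu(x)$. By monotone convergence this formula also holds for the one-sided derivatives at the endpoints, where $\psi'(0)=-\infty$ and $\psi'(1)=+\infty$ are possible. If $\psi'(t)$ is finite, then $\log x$ is integrable under $\mu_t$, so the law of large numbers applies. If it is infinite, then $U(t)=+\infty$. Hence Proposition \ref{prop:key} holds, and with it \eqref{bounds}. At a maximizer of $R$, the inequality \eqref{first order} with $s\ne t$ excludes an infinite derivative. The proof of Theorem \ref{thm:formula} therefore applies as written.

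For $t\in(0,1)$, we have $\mu_t=p$ almost everywhere exactly when $\nu=\kappa^{-1}\delta_\kappa$ for some $\kappa>0$, and $\mu_t=q$ almost everywhere exactly when $\nu=\delta_\kappa$ for some $\kappa>0$. By \eqref{derivative} and its counterpart $\frac{d}{dt}D_{1-t}(\sigma\|\rho)=-D(\mu_t\|q)/t^2$, condition \ref{gap4} says that neither case occurs. Hence \ref{gap4} implies \ref{gap1} by \eqref{bounds}, and \ref{gap2} and \ref{gap3} follow in turn.

If $\nu=\kappa^{-1}\delta_\kappa$, then the test $s(\rho)\tn$ has $(a,b)=(0,\kappa^{-n})$. If $\nu=\delta_\kappa$, then the test $1-s(\sigma)\tn$ has $(a,b)=(\kappa^n,0)$. In both cases $Q(a,b)=e^{n\psi(\alpha)}$, so $d_n\ge D_\alpha(\rho\|\sigma)$ for all $n$ and $\alpha$. Thus \ref{gap3} implies \ref{gap4}.
\end{proof}

\end{document}
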